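\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\SI}{\mathbb{S}}
\newcommand{\cp}{{\cal P}}
\newcommand{\ck}{{\cal K}}
\newcommand{\cz}{{\cal Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\cond}{\,|\,}

\title{Transfer Entropy is a Complete Invariant of Generic Stationary Gaussian
Diffusions with Independent Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The {\em Transfer Entropy} between the two components of a Gaussian diffusion, as defined
by Newton, is a scalar function of a history length and a prediction horizon. We ask how
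much of the diffusion can be recovered from it. For stationary diffusions whose components
have any dimensions and are driven by independent, non-degenerate noises, we show that
generically nothing is lost but the choice of coordinates. Outside an algebraic
hypersurface of coefficients, no diffusion of this type with a smaller component has the
same two Transfer Entropies, and any that has them with components of the same sizes
differs only by a linear change of coordinates in each component. When both components
have dimension $m\ge 3$, this uniqueness fails almost everywhere if Transfer Entropy is
replaced by {\em Directed Information}, or if shared noise is allowed. With or without
shared noise, one steady-state Transfer Entropy curve almost always determines the
dimension and coefficients of the minimal Riccati equation behind it, up to similarity
and Kalman duality.

Keywords: Diffusions, Directed Information, Identifiability, Inverse Problems,
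Riccati Equations, Transfer Entropy.

2020 MSC: 60J60 93B30 93E11 94A17 15A15
\end{abstract}

\section{Introduction} \label{se:intro}

{\em Transfer Entropy} \cite{schr} and {\em Directed Information} \cite{mass} summarise
the interaction between two stochastic processes in scalar terms, whatever the dimensions
of the processes. Neither changes if an invertible transformation is applied to the state
of either process. This paper asks whether anything {\em else} is lost in the summary. If
two systems have the same transfer entropies, are they the same system in different
coordinates?

We study the question for the quantities introduced by Newton \cite{newt}. Let
$X=(X_1,X_2)$ be a Gaussian diffusion in $\R^{n_1}\times\R^{n_2}$, and write $X_i(s,t)$
for the path of $X_i$ over $[s,t]$. The transfer entropy and directed information from
$X_2$ to $X_1$ are
\begin{equation}
\begin{split}
T_{2\rightarrow 1}(s,t) &= I(X_2(0,s);X_1(s,t)\cond X_1(0,s)), \\
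D_{2\rightarrow 1}(t) &= \int_0^t\lim_{h\downarrow 0}h^{-1}T_{2\rightarrow 1}(s,s+h)\,ds,
\end{split} \label{eq:defs}
\end{equation}
where $I$ is conditional mutual information. If $X$ is stationary then $s$ is the length
of the history and $t-s$ is the prediction horizon. Newton evaluated both quantities by
means of a matrix Riccati equation, and that evaluation is our starting point.

Related work has mostly concerned the forward problem, of computing such quantities from
a model. Gaussian transfer entropy was identified with Granger causality in \cite{babs},
and a general continuous-time formalism appears in \cite{sppl}. Rates, and finite-horizon
variants based on a single future value, are computed for linear diffusions in
\cite{base,bwss,crst}. The dependence of transfer entropy on the coefficients of a
weakly coupled network is developed in \cite{najl}. The work closest in aim to ours is
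that of Jiang, Andreou and Chen \cite{jiac}. They use a pathwise ``causal fingerprint'',
whose mean is $T_{2\rightarrow 1}(s,t)$, to tell hidden mechanisms apart. They find its
time scale for a scalar linear hidden state, and show by examples that it separates models
whose summary statistics agree. We know of no earlier theorem that describes all the
multidimensional diffusions having a given transfer entropy.

Our main result is Proposition \ref{pr:main}. It concerns stationary Gaussian diffusions
whose components are driven by independent, non-degenerate noises. For generic
coefficients, $X$ has the smallest components among all such diffusions with the same pair
$(T_{2\rightarrow 1},T_{1\rightarrow 2})$. Furthermore, up to a linear change of
coordinates in each component, it is the only one with components of those sizes. Two
scalar functions therefore encode all four blocks of the drift matrix, including the
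relative orientation of the two couplings, although they do not even reveal the dimensions
of $X_1$ and $X_2$ in any obvious way.

Section \ref{se:one} treats one direction at a time, and allows shared noise. It shows
that, for almost every non-degenerate diffusion, the infinite-history limit of
$T_{2\rightarrow 1}$ determines the (minimal) Riccati equation up to similarity and one
further symmetry, Kalman duality. Finite histories remove this symmetry and also give the
initial value. Section \ref{se:two} joins the two directions together. It ends by showing
that, for components of equal dimension at least three, the main result cannot be
extended to shared noise, and that neither the infinite-history limits nor the directed
informations can take the place of the transfer entropies.

Some of the methods are borrowed. The explicit solution of the Riccati equation in section
\ref{se:det} is classical (see, for example, \cite{caww}), and determinants of the kind
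that it produces also describe solitons \cite{adv}. Proposition \ref{pr:spec} is a Newton
polytope argument. Proposition \ref{pr:minors} is in the spirit of the theorems of Engel
and Schneider \cite{ensc} and Loewy \cite{loew} on recovering a matrix from its principal
minors; here, however, only sums of products of the minors of two unknown matrices are
available. The use of ``stresses'' in section \ref{se:glue} is adapted from Connelly's
work on the global rigidity of frameworks \cite{conn}. Standard facts about semialgebraic
sets can be found in \cite{bcr}.

We keep close to the notation of \cite{newt}:
\begin{itemize}
\item $\M_{m,n}$ denotes the real $m\times n$ matrices, and $\SI_n^+$ and $\SI_n^{++}$ the
  symmetric positive-semi-definite and positive-definite $n\times n$ matrices;
\item a prime denotes transposition (without conjugation, even for complex matrices);
\item a matrix is {\em stable} if its eigenvalues all have negative real parts;
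\item $B[J,K]$ is the minor of $B$ with rows in $J$ and columns in $K$, and
  $B[\emptyset,\emptyset]=1$;
\item $\kappa_{ij}(B)=B_{ij}^2/(B_{ii}B_{jj})$, for a symmetric matrix $B$ with non-zero
  diagonal entries.
\end{itemize}

\section{Transfer Entropy in One Direction} \label{se:one}

Let $n=n_1+n_2$, and let $X$ be a Gaussian diffusion in $\R^n$ with initial distribution
$N(0,v)$, drift $bX(t)$ and diffusion matrix $a$, where $b\in\M_{n,n}$ and $a\in\SI_n^+$
are constant. We partition matrices into blocks according to $(X_1,X_2)$, and suppose that
$a_{11}$ and $v_{11}$ are non-singular. Let
\begin{equation}
\begin{aligned}
A &= b_{22}-a_{21}a_{11}^{-1}b_{12}, &\qquad \alpha &= a_{22}-a_{21}a_{11}^{-1}a_{12}, \\
\Gamma &= b_{12}'a_{11}^{-1}b_{12}, & \phi &= v_{22}-v_{21}v_{11}^{-1}v_{12},
\end{aligned} \label{eq:source}
\end{equation}
and let $q^\phi$ and $q^0$ be the solutions of
\begin{equation}
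\dot q = Aq+qA'+\alpha-q\Gamma q \label{eq:ric}
\end{equation}
that start at $\phi$ and $0$, respectively. In this setting, Propositions 2.2 and 2.3 of
\cite{newt} state that $T_{2\rightarrow 1}=T$ and $D_{2\rightarrow 1}=D$, where
\begin{equation}
T(s,t)=\half\int_s^t\tr\big(\Gamma(q^\phi(r)-q^0(r-s))\big)dr,\quad
D(t)=\half\int_0^t\tr\big(\Gamma q^\phi(r)\big)dr. \label{eq:newton}
\end{equation}

By a {\em source} of dimension $m$ we mean any quadruple $(A,\alpha,\Gamma,\phi)$ with
$A\in\M_{m,m}$ and $\alpha,\Gamma,\phi\in\SI_m^+$; its transfer entropy is defined by
(\ref{eq:newton}). Every source arises from a diffusion: take $b_{22}=A$,
$b_{12}=\Gamma^{1/2}$, $a=\diag(I,\alpha)$ and $v=\diag(I,\phi)$. A linear change of
coordinates in $X_1$ has no effect on (\ref{eq:source}). Replacing $X_2$ by $gX_2$, for a
non-singular real matrix $g$, gives the {\em similar} source
\begin{equation}
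\big(gAg^{-1},\ g\alpha g',\ (g')^{-1}\Gamma g^{-1},\ g\phi g'\big). \label{eq:sim}
\end{equation}
We use the same term for triples related as the first three entries are here. The
{\em dual} of the triple $(A,\alpha,\Gamma)$ is $(A',\Gamma,\alpha)$.

\subsection{A Determinantal Representation} \label{se:det}

A source is {\em minimal} if it satisfies the following hypothesis:
\begin{enumerate}
\item[(H1)] $(A,\alpha)$ is controllable and $(\Gamma,A)$ is observable.
\end{enumerate}
In that case (\ref{eq:ric}) has a unique symmetric equilibrium $\bar q$ for which
$A-\bar q\Gamma$ is stable, and $\bar q\in\SI_m^{++}$ \cite{laro}. Let
\begin{equation}
\begin{aligned}
F &= A-\bar q\Gamma, &\qquad Q &= \int_0^\infty e^{F't}\Gamma e^{Ft}\,dt, \\
P &= (\bar q^{-1}-Q)^{-1}, & P_\phi &= (\bar q-\phi)\big(I+Q(\phi-\bar q)\big)^{-1},
\end{aligned} \label{eq:FPQ}
\end{equation}
so that $P_\phi$ is symmetric and $P_0=P$, and let
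\begin{equation}
f_\phi(t)=\det\big(I+P_\phi e^{F't}Qe^{Ft}\big). \label{eq:fdef}
\end{equation}
Under a similarity, $(F,P,Q,P_\phi)$ transforms by the rule (\ref{eq:sim}). The
{\em steady-state} transfer entropy is $\bar T(h)=\lim_{s\rightarrow\infty}T(s,s+h)$.

\begin{proposition} \label{pr:det}
If (H1) holds, then:
\begin{enumerate}
\item[(i)] the inverses in (\ref{eq:FPQ}) exist, and $P,Q\in\SI_m^{++}$;
\item[(ii)] $f_\phi$ is positive, and
\begin{equation}
\begin{gathered}
T(s,t)=\half\log\frac{f_\phi(t)f_0(0)}{f_\phi(s)f_0(t-s)},\qquad
\bar T(h)=\half\log\frac{f_0(0)}{f_0(h)}, \\
D(t)=\frac{t}{2}\tr(\Gamma\bar q)+\half\log\frac{f_\phi(t)}{f_\phi(0)};
\end{gathered} \label{eq:Tdet}
\end{equation}
in particular, $\bar T$ determines $f_0$, and $T$ determines $f_0$ and $f_\phi$;
\item[(iii)] with $N=I+PQ$, the source is recovered from $(F,P,Q,P_\phi)$ by
\begin{equation}
\begin{aligned}
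A &= N^{-1}(F-PF'Q), &\quad \alpha &= -N^{-1}(FP+PF')(N')^{-1}, \\
\Gamma &= -(F'Q+QF), & \phi &= N^{-1}P-P_\phi(I+QP_\phi)^{-1};
\end{aligned} \label{eq:inv}
\end{equation}
\item[(iv)] the triple that (\ref{eq:FPQ}) assigns to the dual is similar to $(F',Q,P)$,
and so the dual has the same steady-state transfer entropy.
\end{enumerate}
\end{proposition}

\begin{proof}
$(\Gamma,F)$ is observable, and so $Q\in\SI_m^{++}$. The equilibrium equation can be
written in either of the forms
\begin{equation}
\bar q^{-1}F+F'\bar q^{-1}+\bar q^{-1}\alpha\bar q^{-1}+\Gamma=0,\qquad
\bar q^{-1}F=-(A'+\bar q^{-1}\alpha)\bar q^{-1}. \label{eq:are}
\end{equation}
Since $F'Q+QF=-\Gamma$, the matrix $Y=\bar q^{-1}-Q$ satisfies
\begin{equation}
F'Y+YF=-\bar q^{-1}\alpha\bar q^{-1}. \label{eq:Y}
\end{equation}
Hence $Y\in\SI_m^+$, and its kernel is an $F$-invariant subspace on which
$\alpha\bar q^{-1}$ vanishes. By the second form in (\ref{eq:are}), $\bar q^{-1}\ker Y$ is
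an $A'$-invariant subspace of $\ker\alpha$, and it is zero by controllability. Thus
$P\in\SI_m^{++}$. It follows that $Q^{-1}-\bar q\in\SI_m^{++}$, so that
$I+Q(\phi-\bar q)=Q(Q^{-1}-\bar q+\phi)$ is non-singular. This proves part (i).

Let $\Delta=q^\phi-\bar q$, $\Delta_0=\Delta(0)$ and $G(t)=Q-e^{F't}Qe^{Ft}$. Then
$\dot\Delta=F\Delta+\Delta F'-\Delta\Gamma\Delta$, and differentiation shows that
\begin{gather*}
\Delta(t)=e^{Ft}\Delta_0(I+G(t)\Delta_0)^{-1}e^{F't}, \\
\int_0^t\tr(\Gamma\Delta(r))\,dr=\log\det(I+G(t)\Delta_0),
\end{gather*}
up to the first zero of the determinant. There is no such zero, because the integral is
finite for all $t$. Now
\[
I+G(t)\Delta_0=\big(I+e^{F't}Qe^{Ft}P_\phi\big)(I+Q\Delta_0),
\]
and so the determinant is $f_\phi(t)/f_\phi(0)$. Part (ii) follows from (\ref{eq:newton})
and the fact that $f_\phi(t)\rightarrow 1$ as $t\rightarrow\infty$.

Part (iii) follows from (\ref{eq:Y}) and the identities $\bar q=N^{-1}P=P(N')^{-1}$,
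$A=F+\bar q\Gamma$ and $I+QP_\phi=(I+Q\Delta_0)^{-1}$. These calculations can be reversed.
If $(A,\alpha,\Gamma)$ is {\em defined} by (\ref{eq:inv}) from a stable $F$ and any
$P,Q\in\SI_m^{++}$, then $N^{-1}P$ is an equilibrium of (\ref{eq:ric}), and
(\ref{eq:FPQ}) returns $(F,P,Q)$. Applying (\ref{eq:inv}) to $(F',Q,P)$ gives the image of
$(A',\Gamma,\alpha)$ under (\ref{eq:sim}) with $g=(N')^{-1}$. Finally, $(F',Q,P)$ and
$(F,P,Q)$ give the same function $f_0$, since $\det(I+BC)=\det(I+CB)$. This proves part
(iv).
\end{proof}

\subsection{The Steady-State Transfer Entropy} \label{se:steady}

Suppose that $F$ has distinct eigenvalues $\lambda_1,\ldots,\lambda_m$. Write
$F=g\Lambda g^{-1}$, where $\Lambda=\diag(\lambda_i)$ and $g$ may be complex, and let
\[
\hat P=g^{-1}P(g')^{-1},\qquad \hat Q=g'Qg,\qquad \hat P_\phi=g^{-1}P_\phi(g')^{-1}.
\]
The next two hypotheses do not depend on the choice of $g$. Proposition \ref{pr:gen} will
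show that they almost always hold.
\begin{enumerate}
\item[(H2)] $\lambda_1,\ldots,\lambda_m$ are linearly independent over $\Q$;
\item[(H3)] no entry of $\hat P$ or $\hat Q$ is zero, and
  $\kappa_{ij}(\hat P)\neq\kappa_{ij}(\hat Q)$ for all $i\neq j$.
\end{enumerate}
For complex symmetric matrices $B$ and $C$, and $x=\diag(x_1,\ldots,x_m)$, the
Cauchy-Binet formula gives
\begin{equation}
p_{B,C}(x):=\det(I+BxCx)
 =\sum_{|J|=|K|}B[J,K]\,C[J,K]\prod_{j\in J}x_j\prod_{k\in K}x_k. \label{eq:poly}
\end{equation}
Now $f_\phi(t)=p_{\hat P_\phi,\hat Q}(e^{\Lambda t})$. Under (H2), different monomials
give different exponentials, and so $f_\phi$ and $\Lambda$ together determine the
polynomial.

We first recover $\Lambda$. Quantities belonging to a second source are marked with a
tilde. That source is not assumed to satisfy (H2), and so terms in its expansion may
cancel; the proof uses positivity to find terms that cannot.

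\begin{proposition} \label{pr:spec}
Suppose that a source satisfies (H1)--(H3), and that a second minimal source, of any
dimension, has $\tilde f_0=f_0$. Then $\tilde m=m$, and $\tilde F$ has the same
eigenvalues as $F$.
\end{proposition}

\begin{proof}
Consider first an arbitrary minimal source. The function $f_0$ has a unique expansion
$\sum_\nu c_\nu(t)e^{\nu t}$, with finitely many non-zero polynomials $c_\nu$; we call the
numbers $\nu$ its exponents. Choose real coordinates in which $F$ is block diagonal, with
one block for each distinct real part of its eigenvalues. Let $r_i<0$ be the real part
belonging to the block that contains the index $i$, and let $r(J)=\sum_{i\in J}r_i$. With
$E=e^{Ft}$,
\begin{equation}
f_0(t)=\sum P[J,K]\,E[K_1,K]\,Q[K_1,J_1]\,E[J_1,J], \label{eq:CB}
\end{equation}
the sum being over index sets of equal size. The minor $E[J_1,J]$ vanishes unless $J_1$
and $J$ have the same number of indices in each block, and all the exponents of the term
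shown have real part $r(J)+r(K)$.

Let $\omega$ be a real-valued, $\Q$-linear function on a $\Q$-subspace of $\R$ that
contains the $r_i$, and suppose that $\omega(r_i)\neq 0$ for all $i$. Then
$\omega(r(J)+r(K))$ is maximised only by $J=K=J_+:=\{i:\omega(r_i)>0\}$. Since $J_+$ is a
union of blocks, this choice contributes the single term
$P[J_+,J_+]Q[J_+,J_+]e^{2r(J_+)t}$, which is strictly positive. So
\begin{equation}
\max_\nu\omega(\operatorname{Re}\nu)=2\sum_i\max\{\omega(r_i),0\}. \label{eq:supp}
\end{equation}

We apply this to both sources, letting $\omega$ range over the finite-dimensional real
vector space of $\Q$-linear functions on the span of the $r_i$ and $\tilde r_j$. By
continuity,
\[
\sum_i\max\{\omega(r_i),0\}=\sum_j\max\{\omega(\tilde r_j),0\}\quad\text{for all }\omega.
\]
The left-hand side fails to be differentiable precisely on the hyperplanes
$\{\omega(r_i)=0\}$, and the right-hand side on the hyperplanes
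$\{\omega(\tilde r_j)=0\}$. Hence each $\tilde r_j$ is a rational multiple of some $r_i$,
and vice versa. The multiples are positive since all these numbers are negative.

By (H2), each block of $F$ has either one real eigenvalue or one conjugate pair, and the
real parts belonging to different blocks are independent over $\Q$. Fix one of them,
$\rho$. In the expansion (\ref{eq:CB}) of either source, the real part $r(J)+r(K)$ lies in
$\Q\rho$ only if each of its summands does. Retaining these terms, we obtain an identity
$f^\rho=\tilde f^\rho$ between the determinants (\ref{eq:fdef}) formed from the principal
submatrices of $(F,P,Q)$ on $\{i:r_i=\rho\}$, and of $(\tilde F,\tilde P,\tilde Q)$ on
$\{j:\tilde r_j\in\Q\rho\}$. Let $F_\rho$ and $\tilde F_\rho$ be the corresponding
submatrices of $F$ and $\tilde F$.

Equation (\ref{eq:supp}), with $\omega(r)=-r$, shows that
$\tr\tilde F_\rho=\tr F_\rho$. For $B\in\SI_k^+$ we have
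$\tr B\le\det(I+B)-1\le e^{\tr B}-1$, and so $f^\rho(t)-1$ lies between two positive
multiples of $\|e^{F_\rho t}\|^2$ for $t\ge 0$. The same is true of the second source, and
therefore the largest real part of an eigenvalue of $\tilde F_\rho$ is $\rho$.

If $F_\rho$ has size one, these two facts force $\tilde F_\rho=F_\rho$. If it has
eigenvalues $\lambda$ and $\bar\lambda$, they force $\tilde F_\rho$ to have exactly two
eigenvalues, $\mu_1$ and $\mu_2$. The only possible non-real exponents of $\tilde f^\rho$
are then $2\mu_1$ and $2\mu_2$. By (\ref{eq:poly}), (H2) and (H3), $2\lambda$ is an
exponent of $f^\rho$, and so $\{\mu_1,\mu_2\}=\{\lambda,\bar\lambda\}$.
\end{proof}

The quadratic terms of (\ref{eq:poly}) give only the entrywise product of $B$ and $C$. The
quartic terms separate the two factors.

\begin{proposition} \label{pr:minors}
Let $B,C,\tilde B,\tilde C$ be complex symmetric $m\times m$ matrices with
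$p_{B,C}=p_{\tilde B,\tilde C}$. Suppose that $B$ and $C$ have no zero entries, and that
$\kappa_{ij}(B)\neq\kappa_{ij}(C)$ for all $i\neq j$. Then, for some non-singular diagonal
matrix $d$,
\[
(\tilde B,\tilde C)=(dBd,\,d^{-1}Cd^{-1})\quad\text{or}\quad
(\tilde B,\tilde C)=(dCd,\,d^{-1}Bd^{-1}).
\]
\end{proposition}

\begin{proof}
The coefficients of $x_i^2$ show that $B_{ii}C_{ii}=\tilde B_{ii}\tilde C_{ii}=c_i^2$ for
some $c_i\neq 0$. By rescaling each pair as in the statement, we can give all four
matrices the diagonal $c=\diag(c_i)$. Multiplying all four on both sides by $c^{-1/2}$
only rescales $x$, and so we may suppose that the diagonal entries are all 1.

For an edge $e=\{i,j\}$, the coefficients of $x_ix_j$ and $x_i^2x_j^2$ are $2B_eC_e$ and
$(1-B_e^2)(1-C_e^2)$. They determine the squares of $u_e=B_e+C_e$ and $w_e=B_e-C_e$, so
that
\[
\tilde u_e=\epsilon_eu_e\quad\text{and}\quad\tilde w_e=\epsilon_e\delta_ew_e,
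\quad\text{where }\epsilon_e,\delta_e\in\{-1,1\}.
\]
By hypothesis $u_e\neq 0$, and $z_e:=w_e/u_e\notin\{0,1,-1\}$.

Now label the edges of a triangle $1,2,3$, and let $i$ be the vertex opposite edge
$3=\{j,k\}$. The coefficient of $x_i^2x_jx_k$ is $2(B_3-B_1B_2)(C_3-C_1C_2)$. Together
with the products $B_eC_e$, this determines $L_3=B_3C_1C_2+C_3B_1B_2$. The quantities
$L_1$ and $L_2$ obtained by permuting the labels are determined in the same way. Since
$2(L_1+L_2)=u_3(u_1u_2-w_1w_2)$,
\begin{equation}
\epsilon_1\epsilon_2\epsilon_3\,(1-\delta_1\delta_2z_1z_2)=1-z_1z_2, \label{eq:tri}
\end{equation}
and similarly for the other two pairs of edges.

If $\epsilon_1\epsilon_2\epsilon_3=-1$, then (\ref{eq:tri}) requires
$\delta_1\delta_2=1$ and $z_1z_2=1$. Likewise $z_1z_3=z_2z_3=1$, and so $z_1^2=1$, which
has been excluded. Hence $\epsilon_1\epsilon_2\epsilon_3=1$, and (\ref{eq:tri}) gives
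$\delta_1=\delta_2=\delta_3$. As this holds in every triangle, $\delta_e$ does not depend
on $e$, and $\epsilon_{\{i,j\}}=d_id_j$ for some signs $d_i$. (Both statements are
trivial if $m\le 2$.) The two values of $\delta$ give the two alternatives.
\end{proof}

\begin{proposition} \label{pr:steady}
Suppose that a source satisfies (H1)--(H3). A minimal source, of any dimension, has the
same steady-state transfer entropy if and only if $(\tilde A,\tilde\alpha,\tilde\Gamma)$ is
similar to $(A,\alpha,\Gamma)$ or to its dual.
\end{proposition}

\begin{proof}
Sufficiency follows from Proposition \ref{pr:det}. Conversely, if the steady-state
transfer entropies agree then $\tilde f_0=f_0$. By Proposition \ref{pr:spec}, $F$ and
$\tilde F$ have the same diagonal form $\Lambda$, and by (H2) the two polynomials
(\ref{eq:poly}) agree. Proposition \ref{pr:minors} now shows that
$(\tilde F,\tilde P,\tilde Q)$ is obtained from $(F,P,Q)$ or $(F',Q,P)$ by the rule
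(\ref{eq:sim}), with a matrix $g$ that may be complex.

To see that $g$ can be taken real, consider the first case; the second is identical. After
real similarities we may suppose that $Q=\tilde Q=I$, so that $g'g=I$ and
\[
gF=\tilde Fg,\qquad gF'=\tilde F'g,\qquad gP=\tilde Pg.
\]
These linear equations have real coefficients. They are therefore satisfied by
$h=\operatorname{Re}g+\theta\operatorname{Im}g$, whose determinant is a polynomial in
$\theta$ that is non-zero at $\theta=\sqrt{-1}$, and hence at some real $\theta$. The
equations and their transposes show that $h'h$ commutes with $F$ and $P$. So the real
orthogonal matrix $h(h'h)^{-1/2}$ carries $(F,P,I)$ to $(\tilde F,\tilde P,I)$. The result
follows from Proposition \ref{pr:det}(iii) and (iv).
\end{proof}

\begin{remark} \label{re:dim}
Under (H1) alone, even the dimension is not determined. The two choices
\[
F=\diag(-1,-3),\ \ P=Q=\begin{bmatrix}2&\sqrt3\\ \sqrt3&2\end{bmatrix}
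\qquad\text{and}\qquad F=-I_4,\ \ P=Q=I_4
\]
define minimal triples by (\ref{eq:inv}), and both give $f_0(t)=(1+e^{-2t})^4$. The example
is modelled on the two-soliton profile $2\operatorname{sech}t$ of Satsuma and Yajima
\cite{saya}.
\end{remark}

\subsection{Finite Histories} \label{se:finite}

The dependence of $T$ on the history length distinguishes a triple from its dual, under
one more hypothesis:
\begin{enumerate}
\item[(H4)] either $m=1$, or
  $(\hat P_\phi)_{ij}^2\neq\kappa_{ij}(\hat P)(\hat P_\phi)_{ii}(\hat P_\phi)_{jj}$ for
  some $i\neq j$.
\end{enumerate}

\begin{proposition} \label{pr:finite}
If a source satisfies (H1)--(H4), then every minimal source with the same transfer entropy
$T$ is similar to it.
\end{proposition}

\begin{proof}
We have $\tilde f_0=f_0$ and $\tilde f_{\tilde\phi}=f_\phi$, and Proposition
\ref{pr:steady} applies. Write $B=\hat P_\phi$.

Suppose that $m\ge 2$ and that the dual alternative occurs. In suitable complex
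coordinates the second source then has $\tilde F=\Lambda$ and $\tilde Q=\hat P$, and so
$p_{B,\hat Q}=p_{\tilde B,\hat P}$ for some symmetric $\tilde B$. The quadratic terms give
$\tilde B_{ij}=B_{ij}\hat Q_{ij}/\hat P_{ij}$ for all $i,j$. Substituting this in the
coefficient of $x_i^2x_j^2$, we find that
\[
\big(\kappa_{ij}(\hat Q)-\kappa_{ij}(\hat P)\big)
\big(\kappa_{ij}(\hat P)B_{ii}B_{jj}-B_{ij}^2\big)=0\quad\text{for all }i\neq j,
\]
which contradicts (H3) and (H4). If $m=1$ then the triple is similar to its dual.

In all cases, therefore, we may suppose that $(\tilde F,\tilde P,\tilde Q)=(F,P,Q)$. Since
$\hat Q$ has no zero entries, the quadratic terms of $p_{B,\hat Q}$ determine $B$, and so
$\tilde\phi=\phi$ by (\ref{eq:inv}).
\end{proof}

It remains to verify the hypotheses. This needs some care for stationary diffusions,
since $\phi$ is then tied to the other coefficients. Let
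\begin{align*}
\cp(n_1,n_2) &= \{(b,a)\in\M_{n,n}\times\SI_n^{++}: b\text{ is stable}\}, \\
\cp_0(n_1,n_2) &= \{(b,a)\in\cp(n_1,n_2): a_{12}=0\}.
\end{align*}
We identify a point of either set with the stationary diffusion that it defines, for which
$bv+vb'+a=0$. Each set is an open subset of a Euclidean space, and ``almost every'' refers
to Lebesgue measure on that space. Each is connected, because the stable matrices are
star-shaped about $-I$.

\begin{proposition} \label{pr:gen}
For any $n_1,n_2\ge 1$, the source (\ref{eq:source}) satisfies (H1)--(H4) for almost every
diffusion in $\cp(n_1,n_2)$, for almost every diffusion in $\cp_0(n_1,n_2)$, and for almost
every $(b,a,v)\in\M_{n,n}\times\SI_n^{++}\times\SI_n^{++}$.
\end{proposition}

\begin{proof}
Fix one of the three parameter sets, and let $m=n_2$. Since $\alpha\in\SI_m^{++}$, (H1)
fails only on a proper algebraic subset. We first show that a polynomial in the entries of
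$(F,P,Q,P_\phi)$ that is non-zero at one parameter value is non-zero almost everywhere. Let
\[
H=\begin{bmatrix}A'&-\Gamma\\ -\alpha&-A\end{bmatrix},\quad\text{so that}\quad
H\begin{bmatrix}I\\ \bar q\end{bmatrix}=\begin{bmatrix}I\\ \bar q\end{bmatrix}F'
\quad\text{under (H1)}.
\]
If $(y,z)$ is an eigenvector of $H$ with a purely imaginary eigenvalue $\mu$, then
$\bar y'\alpha y+\bar z'\Gamma z=0$. Hence $y=0$, $b_{12}z=0$ and $b_{22}z=-\mu z$. For
$\mu=0$ we may take $z$ real, and these are $n$ independent linear conditions on $b$,
depending on $m-1$ parameters (the direction of $z$). For $\mu\neq 0$ the real and
imaginary parts of $z$ are independent, and there are $2n$ conditions, depending on $2m-1$
parameters. So the closed semialgebraic set on which $H$ has an imaginary eigenvalue has
codimension at least $n_1+1\ge 2$, and its complement is connected.

On this complement, the spectral projection of $H$ for the left half-plane is
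real-analytic. Let $E_1$ and $E_2$ be its first and last $m$ rows. Where (H1) holds, its
range is the graph of $\bar q$, and so $\bar q=E_2E_1'(E_1E_1')^{-1}$. The matrices in
(\ref{eq:FPQ}) are rational in $\bar q$ and the parameters. The polynomial in question is
thus a ratio of real-analytic functions on a connected set, with a denominator that does
not vanish where (H1) holds. This proves the claim.

Hypothesis (H2) is the non-vanishing of the countably many polynomials in $F$,
$\prod_\sigma\sum_ik_i\lambda_{\sigma(i)}$, where $k\in\mathbb{Z}^m\setminus\{0\}$ and the
product is over all permutations. Next, consider the complex quadruples $(F,P,Q,P_\phi)$,
with the last three matrices symmetric, for which $F$ has a repeated eigenvalue, or (H3) or
(H4) fails. They form a constructible set, by Chevalley's theorem. It is closed, because
simple eigenvectors vary continuously, and is therefore algebraic. It now suffices to find
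one diffusion in $\cp_0(n_1,n_2)$ that avoids this set and, for each $k$, one at which the
corresponding polynomial is non-zero.

Let $\ell_1,\ldots,\ell_m>1$ be independent over $\Q$, and let $\alpha\in\SI_m^{++}$ have
positive entries. Take $a=\diag(I,\alpha)$, $b_{11}=-I$, $b_{21}=0$ and
$b_{22}=-\diag(\ell_i)$. Let the first row of $b_{12}$ be $(\varepsilon,\ldots,\varepsilon)$,
and let its other rows be zero. Then (H1) holds for $\varepsilon\neq 0$, and $V=v_{22}$ has
entries $\alpha_{ij}/(\ell_i+\ell_j)$. With $y_i=\sum_jV_{ij}>0$, the first column of
$v_{21}$ has entries $\varepsilon y_i/(1+\ell_i)$, its other columns are zero, and
$v_{11}=\half I+O(\varepsilon^2)$. These facts, and the implicit function theorem for
$\bar q$, give
\[
\phi_{ij}=V_{ij}-\frac{2\varepsilon^2y_iy_j}{(1+\ell_i)(1+\ell_j)}+O(\varepsilon^4),\qquad
\bar q_{ij}=V_{ij}-\frac{\varepsilon^2y_iy_j}{\ell_i+\ell_j}+O(\varepsilon^4).
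\]
As $\varepsilon\rightarrow 0$ we have $F\rightarrow b_{22}$, which deals with each $k$.
Choosing the eigenvector matrix $g$ to tend to $I$, and setting
$w_i=y_i(\ell_i-1)/(\ell_i+1)$, we obtain
\[
\hat P_{ij}\rightarrow\frac{\alpha_{ij}}{\ell_i+\ell_j},\qquad
\varepsilon^{-2}\hat Q_{ij}\rightarrow\frac{1}{\ell_i+\ell_j},\qquad
\varepsilon^{-2}(\hat P_\phi)_{ij}\rightarrow-\frac{w_iw_j}{\ell_i+\ell_j}.
\]
So $\kappa_{ij}(\hat Q)$ and $\kappa_{ij}(\hat P_\phi)$ both tend to
$4\ell_i\ell_j/(\ell_i+\ell_j)^2$, whereas $\kappa_{ij}(\hat P)$ tends to
$\kappa_{ij}(\alpha)$ times this. Since $\kappa_{ij}(\alpha)<1$ for $i\neq j$, (H3) and (H4)
hold for small $\varepsilon\neq 0$.
\end{proof}

\section{Transfer Entropy in Both Directions} \label{se:two}

A diffusion in $\cp(n_1,n_2)$ has two sources: (\ref{eq:source}), and the one obtained by
exchanging the indices 1 and 2. We call two diffusions {\em equivalent} if $\tilde X$ has
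the distribution of $(g_1X_1,g_2X_2)$ for some non-singular real matrices $g_1$ and $g_2$.
Equivalent diffusions have the same transfer entropies.

Every diffusion in $\cp_0(n_1,n_2)$ is equivalent to one with $a=I$. The precision matrix
$\Pi=v^{-1}$ is then a rational function of $b$, and satisfies
\begin{equation}
\Pi b+b'\Pi+\Pi^2=0. \label{eq:E0}
\end{equation}
The source (\ref{eq:source}) is $(b_{22},I,b_{12}'b_{12},\Pi_{22}^{-1})$. Knowing both
sources is therefore the same as knowing
\begin{equation}
\Psi(b)=\big(b_{ii},\ \Pi_{ii},\ (b'b)_{ii};\ i=1,2\big). \label{eq:Psi}
\end{equation}
The first and third entries give each of $b_{12}$ and $b_{21}$ only up to an orthogonal
factor on the left. We have to show that the second entry fixes these factors.

\subsection{Recovering the Couplings} \label{se:glue}

\begin{proposition} \label{pr:glue}
For almost every stable $b\in\M_{n,n}$, the only stable matrices $\tilde b$ with
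$\Psi(\tilde b)=\Psi(b)$ are $b$ and $S_0bS_0$, where $S_0=\diag(I_{n_1},-I_{n_2})$.
\end{proposition}

\begin{proof}
Clearly $\Psi(S_0bS_0)=\Psi(b)$. For the converse, we derive {\em linear} equations for the
off-diagonal blocks of $\tilde b$, and compute their rank at one point.

{\em Stresses.} Let $R$, $U$ and $S$ be block-diagonal matrices, with $U$ and $S$
symmetric. The general linear function of $\Psi(b)$ is
\[
2\tr(R'b)+\tr(U\Pi)-\tr(Sb'b).
\]
We call $(R,U,S)$ a {\em stress} at $b$ if this function is stationary there. The stresses
thus form the annihilator of the range of the derivative $d\Psi(b)$. The constraint
(\ref{eq:E0}) is regular, since its derivative in $b$ maps onto the symmetric matrices. By
the Lagrange multiplier rule, $(R,U,S)$ is a stress if and only if, for some symmetric $K$,
\[
R-bS=\Pi K\qquad\text{and}\qquad U=(b+\Pi)K+K(b'+\Pi).
\]
We eliminate $K$, using $\Pi(b+\Pi)=-b'\Pi$, and obtain the equivalent conditions
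\begin{align}
(R-bS)\Pi-\Pi(R-bS)' &= 0, \label{eq:E1} \\
\Pi U+b'(R-bS)-(R-bS)(b'+\Pi) &= 0. \label{eq:E2}
\end{align}
Every term in (\ref{eq:E0}), (\ref{eq:E1}) and (\ref{eq:E2}) has at most two factors that
are not block diagonal. So, once the diagonal blocks of $b$ and $\Pi$ are fixed, the
$(1,2)$ blocks of these equations are linear and homogeneous in
$\xi=(b_{12},b_{21},\Pi_{12})$. Let $\ck(b)$ be the space of all solutions $\xi$ of these
linear equations, when the diagonal blocks are those of $b$ and $\Pi(b)$, and $(R,U,S)$
ranges over the stresses at $b$. It contains the true value, $\xi(b)$.

{\em Reduction to one point.} We construct below a stable matrix $b^0$ at which $d\Psi$
is injective and $\dim\ck(b^0)=1$. Cramer's rule then provides a basis of stresses that is
rational in $b$ and regular at $b^0$. The equations defining $\ck(b)$ have coefficients
with the same properties, and a minor that is non-zero at $b^0$ is non-zero almost
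everywhere. So, for almost every $b$, $d\Psi(b)$ is injective, $b_{12}\neq 0$, and $\ck(b)$
is spanned by $\xi(b)$.

The Zariski closure $\cz$ of the range of $\Psi$ is an irreducible real algebraic set of
dimension $n^2$. Its singular points form a proper algebraic subset, and near any other
point it is a manifold of dimension $n^2$ \cite[section 3.3]{bcr}. Some polynomial
vanishes on the singular points but not on all of $\cz$, and its composition with $\Psi$
is a non-zero rational function. For almost every $b$, therefore, $\Psi(b)$ is
non-singular, and the tangent space to $\cz$ there is the range of $d\Psi(b)$.

Let $b$ have all these properties, and let $\Psi(\tilde b)=\Psi(b)$. The range of
$d\Psi(\tilde b)$ lies in the same tangent space, and so every stress at $b$ is a stress at
$\tilde b$. Hence $\xi(\tilde b)\in\ck(b)$, that is, $\xi(\tilde b)=c\,\xi(b)$ for some
$c\in\R$. Since $\tilde b_{12}'\tilde b_{12}=b_{12}'b_{12}\neq 0$, we have $c=\pm 1$, as
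required.

{\em The point $b^0$.} By symmetry we may suppose that $n_1\le n_2$. Let
$\Sigma=\diag(\sigma_1,\ldots,\sigma_{n_1})$ have distinct entries in $(0,1)$, and let
\[
Z=\begin{bmatrix}\Sigma&0\end{bmatrix}\in\M_{n_1,n_2},\qquad
\Pi=\begin{bmatrix}W&Z\\ Z'&I\end{bmatrix},\qquad b^0=-\half\Pi.
\]
Here $W$ is a symmetric matrix whose inverse has no zero entries. We take it so close to
$2I$ that $W-I\in\SI_{n_1}^{++}$ and $\Sigma^{-1}W\Sigma^{-1}$ has distinct eigenvalues.
Then $\Pi\in\SI_n^{++}$, $b^0$ is stable, and $\Pi$ is its precision matrix.

{\em Injectivity at $b^0$.} For $C=I$ or $C=W$, and $Y\in\M_{n_1,n_2}$,
\begin{equation}
Z'Y+Y'Z=0\quad\text{and}\quad CYZ'+ZY'C=0\quad\text{imply}\quad Y=0. \label{eq:skew}
\end{equation}
Indeed, the first equation says that $Y=\begin{bmatrix}\Sigma^{-1}\Theta&0\end{bmatrix}$
with $\Theta$ skew-symmetric. The second then says that $\Theta$ commutes with
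$\Sigma^{-1}C\Sigma^{-1}$, which is symmetric with distinct eigenvalues. So $\Theta$ is also
symmetric, and is zero.

Let $\dot b$ lie in the kernel of $d\Psi(b^0)$, and let $\dot\Pi$ be the corresponding
derivative of $\Pi$. The matrix $L=\dot b+\half\dot\Pi$ has zero diagonal blocks, and
(\ref{eq:E0}) gives $\Pi L+L'\Pi=0$. The $(1,2)$ block of this equation is
$L_{21}'=-WL_{12}$, and its diagonal blocks are then the equations in (\ref{eq:skew}) with
$C=W$ and $Y=L_{12}$. Thus $L=0$, and the derivative of $b'b$ is
$\frac14(\dot\Pi\Pi+\Pi\dot\Pi)$. The vanishing of its diagonal blocks gives the equations
in (\ref{eq:skew}) with $C=I$ and $Y=\dot\Pi_{12}$. So $\dot\Pi=0$ and $\dot b=0$.

{\em The space $\ck(b^0)$.} At $b^0$, equations (\ref{eq:E1}) and (\ref{eq:E2}) reduce to
\[
R\Pi=\Pi R'\qquad\text{and}\qquad U=\half(R+R')+\frac14(\Pi S+S\Pi).
\]
With $U$ defined by the second equation, each of the following is therefore a stress:
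\begin{enumerate}
\item[(a)] $R=0$ and $S=S_0$;
\item[(b)] $R=0$ and $S=\diag(ZZ',-Z'Z)$;
\item[(c)] $R=\diag(ZZ'W^{-1},Z'W^{-1}Z)$ and $S=0$.
\end{enumerate}
Take any element of $\ck(b^0)$, and complete it with the diagonal blocks of $b^0$ and $\Pi$
to a matrix $\tilde b$ and a symmetric matrix $\tilde\Pi$. Let $\tilde Z=\tilde\Pi_{12}$, and
let $L=\tilde b+\half\tilde\Pi$, which has zero diagonal blocks. The $(1,2)$ blocks of
(\ref{eq:E0}), and of (\ref{eq:E1}) for the stress (a), are
\[
WL_{12}+L_{21}'=0\qquad\text{and}\qquad L_{12}+WL_{21}'=0.
\]
Since $W^2-I$ is non-singular, $L=0$. The $(1,2)$ block of (\ref{eq:E2}) for the stress (b)
now gives $W(ZZ'\tilde Z-\tilde ZZ'Z)=0$. As the $\sigma_i^2$ are distinct and positive,
$\tilde Z=\begin{bmatrix}\tilde\Sigma&0\end{bmatrix}$ with
$\tilde\Sigma=\diag(\tilde\sigma_i)$. Finally, the $(1,2)$ block of (\ref{eq:E1}) for the
stress (c) gives
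\[
\Sigma^2W^{-1}\tilde\Sigma=\tilde\Sigma\Sigma W^{-1}\Sigma.
\]
No entry of $W^{-1}$ is zero, and so $\sigma_i\tilde\sigma_j=\tilde\sigma_i\sigma_j$ for all
$i,j$. Thus $\tilde Z$ is a multiple of $Z$, and $\dim\ck(b^0)=1$.
\end{proof}

\subsection{A Complete Invariant} \label{se:main}

\begin{proposition} \label{pr:main}
Let $n_1,n_2\ge 1$. There are a null set ${\cal N}\subset\cp_0(n_1,n_2)$, and a polynomial
$\pi$ that is not identically zero on $\cp_0(n_1,n_2)$, with the following properties. Let
$X$ have coefficients $(b,a)\in\cp_0(n_1,n_2)$, and let
$\tilde X\in\cp_0(\tilde n_1,\tilde n_2)$, for any $\tilde n_1,\tilde n_2\ge 1$, have the
same transfer entropies $T_{2\rightarrow 1}$ and $T_{1\rightarrow 2}$ as $X$.
\begin{enumerate}
\item[(i)] If $(b,a)\notin{\cal N}$, and both sources of $\tilde X$ are minimal, then
  $\tilde X$ is equivalent to $X$.
\item[(ii)] If $\pi(b,a)\neq 0$, then $\tilde n_1\ge n_1$ and $\tilde n_2\ge n_2$, and if
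  equality holds in both then $\tilde X$ is equivalent to $X$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let ${\cal N}$ be the set on which one of the two sources fails to satisfy (H1)--(H4), or
$a^{-1/2}ba^{1/2}$ is exceptional in Proposition \ref{pr:glue}. It is null by Propositions
\ref{pr:gen} and \ref{pr:glue}, and Fubini's theorem. In proving part (i) we may suppose
that $a=I$. By Proposition \ref{pr:finite}, each source of $\tilde X$ is similar to the
corresponding source of $X$. A change of coordinates in one component affects only one
source, and so we can make both pairs of sources equal. Then $\tilde a=I$ and
$\Psi(\tilde b)=\Psi(b)$, and Proposition \ref{pr:glue} shows that $\tilde X$ has the
distribution of $(X_1,\pm X_2)$.

For part (ii), consider a non-minimal source with $\alpha\in\SI_m^{++}$. Take coordinates
in which its unobservable subspace is spanned by the last basis vectors. Then $A$ is block
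lower triangular, and $\Gamma$ vanishes outside its upper-left block. The upper-left block
of (\ref{eq:ric}) is thus a Riccati equation in its own right, and only this block enters
(\ref{eq:newton}). So the source has the transfer entropy of a minimal source of lower
dimension, unless $\Gamma=0$. In that case $T=0$, which by (\ref{eq:Tdet}) is not the
transfer entropy of any minimal source.

Let ${\cal E}$ be the set of diffusions in $\cp_0(n_1,n_2)$ for which at least one of the
following is true: one of the sources is not minimal; one of the sources shares its
transfer entropy with a source of lower dimension having a positive-definite $\alpha$; or
some inequivalent diffusion in $\cp_0(n_1,n_2)$ has the same two transfer entropies. The
conclusion of part (ii) holds outside ${\cal E}$. The previous paragraph, Proposition
\ref{pr:finite} and part (i) show that ${\cal E}\subset{\cal N}$.

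By (\ref{eq:newton}), two sources have the same transfer entropy if and only if they have
the same functions $\tr(\Gamma q^\phi)$ and $\tr(\Gamma q^0)$. These functions are
analytic, and their Taylor coefficients at zero are polynomials in the entries of the
source. By Hilbert's basis theorem, equality of transfer entropies is therefore an
algebraic condition on two sources of given dimensions. The Tarski-Seidenberg theorem now
shows that ${\cal E}$ is semialgebraic. Being null, it lies in the zero set of a non-zero
polynomial.
\end{proof}

\begin{remark} \label{re:except}
Exceptional diffusions exist. Let $n_1=n_2=2$, $a=I_4$ and
$b=\beta\otimes I_2+I_2\otimes\Theta$, where $\beta\in\M_{2,2}$ is stable with no zero
entries, and $\Theta\in\M_{2,2}$ is skew-symmetric. Both sources are minimal. Their
solutions $q^\phi$ and $q^0$ are multiples of $I_2$ that do not depend on $\Theta$, and so
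the transfer entropies do not detect the frequency of a rotation common to both
components.
\end{remark}

\begin{remark} \label{re:sontag}
Finitely many exact values suffice in Proposition \ref{pr:main}(ii), if the dimensions are
known. Sontag \cite{sont} considers a real-analytic function of an $r$-dimensional
parameter and of an ``experiment'' ranging over a connected manifold. He shows that almost
every list of $2r+1$ experiments separates all the pairs of parameters that can be
separated at all. This applies to each transfer entropy, with $r=\dim\cp_0(n_1,n_2)$ and
experiments $(s,t)$, $0<s<t$. We make no claim about the stability of the reconstruction.
\end{remark}

\subsection{Incomplete Invariants} \label{se:incomplete}

Proposition \ref{pr:main} uses the independence of the noises, and the dependence of the
transfer entropy on both history and horizon. The steady-state transfer entropy retains
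only the horizon, and the directed information only the history. None of the three
ingredients can be omitted in general.

\begin{proposition} \label{pr:incomplete}
In each of the following cases, almost every diffusion in the stated class shares the
stated quantities with uncountably many pairwise inequivalent diffusions in that class:
\begin{enumerate}
\item[(i)] both steady-state transfer entropies, in $\cp_0(m,m)$ with $m\ge 2$;
\item[(ii)] both directed informations, at all times, in $\cp_0(m,m)$ with $m\ge 3$;
\item[(iii)] both transfer entropies, in $\cp(m,m)$ with $m\ge 3$.
\end{enumerate}
\end{proposition}

\begin{proof}
The classes $\cp_0(m,m)$ and $\cp(m,m)$ have dimensions $5m^2+m$ and $6m^2+m$. We restrict
attention to the open subsets of full measure on which both sources are minimal.

By a similarity, we can make $\alpha=I$ and $\Gamma$ diagonal. Then $\bar T$ is determined
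by $m^2+m$ numbers, and $T$ by $\frac32(m^2+m)$ numbers. Alternatively, we can make $Q=I$
and $P_\phi$ diagonal, and (\ref{eq:Tdet}) then shows that $D$ is determined by $m^2+m+1$
numbers. These normal forms can be chosen semialgebraically. So the stated quantities
factor through a semialgebraic map into a space of dimension $2m^2+2m$, $2m^2+2m+2$ or
$3m^2+3m$, in the three cases respectively.

A semialgebraic map is continuously differentiable, with locally constant rank, on an open
set of full measure. Its fibre through almost every point thus contains a manifold of
dimension at least $3m^2-m$, $3m^2-m-2$ or $3m^2-2m$, respectively. In the stated ranges of
$m$, these numbers exceed $2m^2$. An equivalence class is a smooth image of the
$2m^2$-dimensional set of pairs $(g_1,g_2)$, and so countably many classes cannot cover
such a manifold.
\end{proof}

\end{document}
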